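# Efficient Estimation of the Mean under Unknown Memory and Unknown Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassler and Pohle (2019) derive the limiting variance of Robinson's estimator of the mean of a fractionally integrated process. Their result needs a known memory parameter $d\in(0,1/2)$ and a process that starts with the sample. We construct a feasible estimator whose mean squared error is asymptotically equal to that of the infeasible best linear unbiased estimator, uniformly over any prescribed compact range of $d$, including the boundary $d=1/2$ and the nonstationary region. The short memory spectrum is unknown and need not be smooth, and the innovations need only a moment of order above two. Under normality the estimator is asymptotically minimax. For $0<d<1/2$ we further show that a single estimator attains the different efficiency bounds of type I and type II processes, and that the range of starting dates it covers cannot be extended to all dates at distance $o(T)$ from the sample.

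## 1 Introduction

Inflation rates and realized volatilities stay away from their average level for long spells, and fractional integration [FI] of an order $d$ near $1/2$ describes them well. Forecasts from such a model require an estimate of the mean $\mu$. This is hardest to obtain in the empirically relevant region, since the attainable precision changes abruptly at $d=1/2$. It also depends on whether the process started with the sample (type II) or in the infinite past (type I).

Hassler and Pohle (2019, Prop. 1) study the estimator $\hat\mu(d)$ of Robinson (1994), a regression of the fractionally differenced data on the fractionally differenced constant. For a type II process with known $0<d<1/2$, whose input has long-run variance $\omega^2$, their result can be written as

$$T^{1-2d}\operatorname{Var}(\hat\mu(d))\to\omega^2(1-2d)\Gamma^2(1-d).\tag{1}$$

This is below the limit for the arithmetic mean. The version with estimated $d$ is examined there by simulation.

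Related work falls into two groups. For stationary processes, Adenstedt (1974) determines the best linear unbiased estimator [BLUE]; see Ginovyan (2026) for a recent account. Ing, Chiou and Guo (2016) study feasible generalized least squares [GLS], and Takabatake, Yu and Zhang (2025) prove efficiency of maximum likelihood for the mean in parametric Gaussian models. For type II processes, Robinson (2005) estimates trend coefficients while adapting to the innovation density. Closest to our problem are Hualde and Nielsen (2020, 2022). They estimate memory and deterministic terms jointly and obtain limiting normality for the latter when the deterministic signal dominates, which for a constant means $d<1/2$. These type II results are limits in distribution at a fixed $d$, with a parametric short memory model.

Three questions remain. What replaces (1) at and near the boundary? Can the variance of the BLUE be attained in mean square, uniformly in $d$, without a model for the short memory? And must the initialization be known?

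Our first contribution is a version of (1) that is uniform up to and including $d=1/2$. It comes with a necessary and sufficient condition on how accurately $d$ must be specified.

The second contribution is the main result, Proposition 4. A feasible estimator is equivalent in mean square to the BLUE, uniformly over any prescribed compact range of $d$. In particular, (1) holds for the mean squared error [MSE] of an estimator that does not use $d$, and under normality no estimator improves on it in the minimax sense.

As a third contribution, we show that the gain expressed by (1) can be had without assuming type II. One estimator attains (1) under type II and Adenstedt's bound under type I.

The next section sets out the model, and the third section provides an estimator of $d$. The fourth section treats the mean under type II, the fifth section drops the known initialization, and the sixth concludes. All proofs are in the Appendix.

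## 2 Modeling memory and initialization

Write $(1-L)^d=\sum_{j\ge0}\pi_j(d)L^j$. We observe

$$y_t=\mu+\sum_{i=1-N}^{t}\pi_{t-i}(-d)\,x_i,\qquad t=1,\dots,T,$$

where $|d|\le\bar d$ for an arbitrary known $\bar d>1/2$. Type II is the case $N=0$. Type I is the case $N=\infty$, which we admit for $0<d<1/2$. On finitely many unobserved presample values see Johansen and Nielsen (2016).

**Assumption 1** *$x_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where $\{\varepsilon_t\}$ is white noise with variance $\sigma^2>0$, $c_0=1$, $\sum|c_j|<\infty$ and $\sum c_j\ne0$.*

This is the assumption behind (1). Put $f(\lambda)=\sigma^2|\sum c_je^{ij\lambda}|^2$, so that $f$ is continuous and $f(0)=\omega^2$. Some results use the following in addition.

**Assumption 2** *$\{\varepsilon_t\}$ is a martingale difference sequence with conditional variance $\sigma^2$, and $\sup_t E|\varepsilon_t|^q<\infty$ for some $q>2$.*

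**Assumption 3** *$f(\lambda)>0$ for all $\lambda$.*

The law of $\{x_t\}$ is held fixed in all statements about uniformity.

Let $D^\delta$ be the lower triangular $T\times T$ matrix with entries $\pi_{t-i}(\delta)$, so that $D^\delta D^{\delta'}=D^{\delta+\delta'}$. With $\mathbf 1$ the vector of ones, define

$$r(\delta)=D^\delta\mathbf 1,\qquad s(\delta)=r(\delta)'r(\delta),\qquad \hat\mu(\delta,G)=\frac{r(\delta)'G^{-1}D^\delta y}{r(\delta)'G^{-1}r(\delta)}.$$

Robinson's estimator is $\hat\mu(\delta)=\hat\mu(\delta,I)$. Let $\Omega$ be the covariance matrix of $x=(x_1,\dots,x_T)'$. For $N=0$ we have $D^dy=r(d)\mu+x$. The BLUE is then $\hat\mu(d,\Omega)$, with variance

$$V_T(d)=\big(r(d)'\Omega^{-1}r(d)\big)^{-1}.$$

## 3 Estimating the memory parameter

Near the boundary we will need $d$ up to an error $o(1/\log T)$, although Assumption 1 gives no rate for $f(\lambda)\to f(0)$. We compare quadratic variations at two scales, an idea used by Istas and Lang (1997). Placing the scales a power of $T$ apart divides the bias by $\log T$.

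Fix an integer $K\ge\bar d+1$. For $k\le T/(4K)$, let $Q_k$ be the average of $(\psi_k(L)y_t)^2$ over $T/2<t\le T$, where

$$\psi_k(L)=(1-L^k)^K\Big(\frac1k\sum_{j=0}^{k-1}L^j\Big)^K .$$

With $b=\lfloor T^{1/3}\rfloor$, let $\hat d$ be the point of $[-\bar d,\bar d]$ nearest to

$$\frac12+\frac{\log(Q_{b^2}/Q_b)}{2\log b},$$

and put

$$\hat\omega^2=\frac{b^{1-2\hat d}Q_b}{\kappa(\hat d)},\qquad \kappa(d)=\frac1{2\pi}\int_{\mathbb R}|2\sin(u/2)|^{4K}|u|^{-2K-2d}\,du .$$

If $Q_bQ_{b^2}=0$, set $\hat d=0$ and $\hat\omega^2=1$.

**Proposition 1** *Under Assumptions 1 and 2 there are $\eta>0$ and nonrandom numbers $d^\circ=d^\circ(T,d,N)$ such that, uniformly in $\mu$, $d$ and $N$,*

$$(d^\circ-d)\log T\to0,\qquad P(|\hat d-d^\circ|>T^{-\eta})=O(T^{-\eta}),\qquad\hat\omega^2\to_p\omega^2 .$$

PROOF In the Appendix.

## 4 Estimating the mean

Throughout this section $N=0$. We begin with known $d$. Define

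$$v_T(d)=\frac{\omega^2(1-2d)\Gamma^2(1-d)}{T^{1-2d}-1}\quad\text{for }d<\tfrac12,\qquad v_T(\tfrac12)=\frac{\pi\omega^2}{\log T}.$$

**Proposition 2** *Under Assumption 1, $\operatorname{Var}(\hat\mu(d))/v_T(d)\to1$ uniformly in $d\in[-\bar d,1/2]$. If Assumption 3 holds too, then $V_T(d)/v_T(d)\to1$ uniformly on that range, while $\inf_TV_T(d)>0$ for each $d>1/2$.*

PROOF In the Appendix.

For fixed $0<d<1/2$ this contains (1). The term $-1$ in the denominator matters whenever $(1-2d)\log T$ stays bounded.

We now ask how well $d$ has to be known. Put

$$\ell=\ell_T(d)=1+\min\{\log T,\ |d-1/2|^{-1}\}.$$

**Proposition 3** *Let Assumption 1 hold.*

*(a) There are $\rho_0,C>0$ such that for $|d|\le\bar d$ and $0<\rho\le\rho_0$,*

$$E\sup_{|\delta-d|\le\rho/\ell}\big(\hat\mu(\delta)-\hat\mu(d)\big)^2\le C\rho^2/s(d).$$

*(b) Add Assumption 3, and let the true value $d_T$ and the working value $\delta_T$ be nonrandom sequences in $[-\bar d,1/2]$. Then $\operatorname{Var}(\hat\mu(\delta_T))/V_T(d_T)\to1$ if and only if $(\delta_T-d_T)\,\ell_T(d_T)\to0$.*

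*(c) If $\{x_t\}$ is white noise, any nonrandom weights $a$ with $a'\mathbf 1=1$ satisfy*

$$\max_{d\in\{0,1/2\}}\frac{\operatorname{Var}(a'y)}{V_T(d)}\ge(1+o(1))\frac{\log T}{\log\log T}.$$

PROOF In the Appendix.

By (a), for fixed $d\neq1/2$ any consistent estimator of $d$ may be plugged in at a cost of $o_p(s(d)^{-1/2})$. By (b), accuracy $o(1/\log T)$ is needed at the boundary. By (c), no weighting chosen in advance is uniformly efficient, even up to a constant.

Equivalence in probability does not control the MSE, since a rare bad value of $\hat d$ may cause a large error. Moreover, for $d>1/2$ the BLUE depends on the whole short memory structure. We therefore combine nonparametric GLS, in the tradition of Hannan (1963), with a comparison against a safe pilot estimator, in the spirit of Lepski (1990). Let $n=\lceil\exp\sqrt{\log T}\rceil$, which grows faster than any power of $\log T$ and more slowly than any power of $T$.

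First, form the residuals $\xi=D^{\hat d}y-r(\hat d)\hat\mu(\hat d)$. Let $\hat\Omega$ be the symmetric Toeplitz matrix with entries

$$\hat\gamma_h=\Big(1-\frac hn\Big)_+\frac1T\sum_{t=1}^{T-h}\xi_t\xi_{t+h},\qquad h\ge0 .$$

It is positive definite unless $\xi=0$, in which case we use $I$. Put

$$\check\mu=\hat\mu(\hat d,\hat\Omega),\qquad \hat V=\big(r(\hat d)'\hat\Omega^{-1}r(\hat d)\big)^{-1}.$$

Second, with $k=\lfloor T/K\rfloor$, define a pilot and a radius,

$$\hat\mu_0=\Big(\frac1k\sum_{j=0}^{k-1}L^j\Big)^Ky_T,\qquad R=n^KQ_{\lfloor T/n\rfloor}^{1/2},$$

and let $\bar\mu$ be the point of $[\hat\mu_0-R,\hat\mu_0+R]$ nearest to $\check\mu$.

Third, let $\tilde\mu$ be the point of $[-2\log T,2\log T]$ nearest to $\bar\mu$. This last step is needed only for the MSE under $d>1/2$.

**Proposition 4** *Let Assumptions 1 to 3 hold.*

*(a) Uniformly in $|d|\le\bar d$ and $|\mu|\le\log T$,*

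$$\frac{E(\tilde\mu-\hat\mu(d,\Omega))^2}{V_T(d)}\to0,\qquad\text{and hence}\qquad\frac{E(\tilde\mu-\mu)^2}{V_T(d)}\to1 .$$

*The same holds for $\bar\mu$, uniformly in $d\in[-\bar d,1/2]$ and $\mu\in\mathbb R$.*

*(b) The law of $(\check\mu-\mu)/\hat V^{1/2}$ converges to the standard normal law, uniformly in $d\in[-\bar d,1/2]$ and $\mu\in\mathbb R$. For Gaussian $\{x_t\}$ this extends to $|d|\le\bar d$.*

*(c) For Gaussian $\{x_t\}$, every estimator $\mu^\dagger$, even one that uses $d$ and $\Omega$, satisfies*

$$\sup_{|\mu|\le\log T}E(\mu^\dagger-\mu)^2\ge(1-o(1))V_T(d)$$

*uniformly in $|d|\le\bar d$.*

*(d) Without Assumption 3, parts (a) and (b) remain true for $d\in[-\bar d,1/2]$ if $\hat\Omega$, $\hat\mu(d,\Omega)$ and $V_T(d)$ are replaced by $\hat\omega^2I$, $\hat\mu(d)$ and $v_T(d)$.*

PROOF In the Appendix.

Thus for every fixed $\mu$ the MSE of $\tilde\mu$ obeys (1) when $d<1/2$ and is asymptotic to $\pi\omega^2/\log T$ when $d=1/2$. For $d>1/2$, Hassler and Pohle (2019) leave open whether $\hat\mu(d)$ or the starting value $y_1$ of Shimotsu (2010) is preferable under serial correlation. Both are linear and unbiased, so $\tilde\mu$ is asymptotically at least as good as either.

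## 5 Adapting to the initialization

Now fix $0<d<1/2$ and let $N$ be unknown. Let $V_{T,N}$ be the variance of the BLUE that uses $d$, $f$ and $N$. Write $\hat\mu^{\rm II}(\delta)=\hat\mu(\delta)$ and

$$\hat\mu^{\rm I}(\delta)=\frac{\sum_{t=1}^Tr_t(\delta)r_{T+1-t}(\delta)\,y_t}{\sum_{t=1}^Tr_t(\delta)r_{T+1-t}(\delta)} .$$

For $N=\infty$ and white noise input, Adenstedt (1974) shows that $\hat\mu^{\rm I}(d)$ is the BLUE, with variance $\sigma^2B(T,1-2d)/B(1-d,1-d)$, where $B$ is the beta function. The two limiting variances are therefore

$$v^{\rm I}=\omega^2\frac{\Gamma(1-2d)\Gamma(2-2d)}{\Gamma^2(1-d)},\qquad v^{\rm II}=\omega^2(1-2d)\Gamma^2(1-d).$$

The two types of fractional Brownian motion can be told apart by their behavior near the time origin; see Picard (2011, Thm. 5.8). This suggests inspecting many short initial segments of the sample.

Choose any sequence $N_T^*=o(T)$. Put $m_j=\lfloor T/2^j\rfloor$, and let $J=J_T\to\infty$ so slowly that $m_J/(1+N^*_T)\to\infty$. With $\bar y_m$ the mean of the first $m$ observations, define

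$$H=\frac1{J\hat\omega^2}\sum_{j=1}^Jm_j^{1-2\hat d}(\bar y_{m_j}-\bar y_{m_{j+1}})^2,\qquad F_\delta(v)=\frac{(1-v)_+^\delta-2(\frac12-v)_+^\delta+(-v)_+^\delta}{\Gamma(1+\delta)} .$$

If $\hat d\notin(0,1/2)$, select $\hat\mu_0$. Otherwise select $\hat\mu^{\rm II}(\hat d)$ when

$$H<\int_0^1F_{\hat d}^2+\frac12\int_{-\infty}^0F_{\hat d}^2,$$

and $\hat\mu^{\rm I}(\hat d)$ when not. Let $\mu^*$ be the point of $[\hat\mu_0-R,\hat\mu_0+R]$ nearest to the selected value. This estimator is location equivariant.

**Proposition 5** *Let $0<d<1/2$, and let Assumptions 1 to 3 hold.*

*(a) We have $\sup_NE(\mu^*-\mu)^2=O(T^{2d-1})$. Along any sequence $N=N_T$, with $N_T=\infty$ allowed,*

$$E(\mu^*-\mu)^2\sim V_{T,N}\sim\begin{cases}v^{\rm II}\,T^{2d-1}&\text{if }N_T\le N_T^*,\\ v^{\rm I}\,T^{2d-1}&\text{if }N_T/T\to\infty .\end{cases}$$

*(b) Let $\{x_t\}$ be Gaussian white noise. Suppose that a location equivariant estimator $\mu^\dagger$ satisfies $E(\mu^\dagger-\mu)^2\sim V_{T,\infty}$ under $N=\infty$. Then there is a sequence $N_T=o(T)$ along which $E(\mu^\dagger-\mu)^2/V_{T,N_T}$ has a limit greater than one.*

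PROOF In the Appendix.

Efficiency under type I is thus compatible with efficiency for all starting dates up to any prescribed bound $o(T)$. By (b), the need to prescribe a bound cannot be removed.

## 6 Concluding remarks

To first order, estimating the mean of a type II process costs nothing extra when the memory parameter and the short memory dynamics are unknown. This holds in mean square and uniformly across the boundary of stationarity. For $0<d<1/2$, not knowing whether the process is of type I or type II costs nothing either.

The results are asymptotic. The sequences $n$ and $J$ were chosen for the proofs, and their calibration in small samples is open. Outside the Gaussian case our benchmark is the BLUE, on which nonlinear methods as in Robinson (2005) may improve. Proposition 5 is proved for fixed $d$ only, and its extension to the boundary is left for further work.

## Appendix

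Throughout, $T$ is large, and $C$ denotes constants that are uniform over the parameter range under consideration. The same uniformity applies to $o(\cdot)$ and $\asymp$. We may assume $q\le4$, and we put $\theta=1-2/q\in(0,1/2]$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|X\|_q=(E|X|^q)^{1/q}$. Transposition involves no complex conjugation. We use repeatedly that a matrix of Fourier coefficients $(g_{t-i})$ has norm at most $\sup|g|$.

We have $r_t(\delta)=\pi_{t-1}(\delta-1)=\prod_{k=1}^{t-1}(1-\delta/k)$. By Gauss's product formula,

$$e_t(\delta):=t^\delta r_t(\delta)\to1/\Gamma(1-\delta)\quad\text{locally uniformly in }\delta\in\mathbb C.\tag{A.1}$$

So the entire functions $e_t$ are uniformly bounded and uniformly Lipschitz on compact sets. On compact real ranges,

$$s(d)\asymp S(d):=\sum_{t=1}^Tt^{-2d}.$$

For the lower bound, note that $e_t(d)$ is bounded away from zero when $d\le3/4$, while $s(d)\ge1$ and $S(d)\le C$ when $d\ge3/4$. Writing $s=s(d)$, we get

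$$C^{-1}\max(1,T^{1-2d})\le s\le C\max(1,T^{1-2d})\log T.\tag{A.2}$$

Since $\log(1-L)=-\sum_{j\ge1}L^j/j$,

$$\|D^z-I\|\le\exp\{|z|(1+\log T)\}-1,\qquad z\in\mathbb C.\tag{A.3}$$

**Lemma** *Let Assumption 1 hold.*

*(i) For nonrandom square summable $w$, $\|\sum w_tx_t\|_2\le C\|w\|$. Under Assumption 2, also $\|\sum w_tx_t\|_q\le C\|w\|$.*

*(ii) Under Assumption 2, any finite vector $U$ of real linear forms in $\{\varepsilon_t\}$ with square summable coefficients satisfies*

$$E\big|\|U\|^2-E\|U\|^2\big|\le C\|\operatorname{Cov}U\|^\theta(E\|U\|^2)^{1-\theta}.$$

*(iii) Let $\beta=\beta^{(T)}$ be real sequences on $\mathbb Z$ with $\|\beta\|=O(1)$ and $\|(1-L)\beta\|\to0$. Then $\operatorname{Var}(\sum\beta_tx_t)=\omega^2\|\beta\|^2+o(1)$. Under Assumption 3, uniformly in real square summable $w$,*

$$(w'\beta)^2\le\operatorname{Var}\Big(\sum w_tx_t\Big)\big(\|\beta\|^2/\omega^2+o(1)\big).$$

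PROOF (i) The coefficients on $\{\varepsilon_t\}$ have norm at most $\|w\|\sum|c_j|$. For the $q$-th moment apply the inequalities of Burkholder and Minkowski.

(ii) Write $\|U\|^2=\sum A_{ij}\varepsilon_i\varepsilon_j$ with $A$ positive semidefinite. Then $\sigma^2\|A\|=\|\operatorname{Cov}U\|$ and $\sigma^2\operatorname{tr}A=E\|U\|^2$. Truncation increases neither quantity, so by $L^2$ approximation we may take $A$ finite. Burkholder's inequality with $p=q/2\in(1,2]$ gives

$$E\Big|\sum_i A_{ii}(\varepsilon_i^2-\sigma^2)\Big|^p\le C\sum_i A_{ii}^p\le C\|A\|^{p-1}\operatorname{tr}A .$$

As the conditional variance is constant, the off-diagonal part has second moment $4\sigma^4\sum_{j<i}A_{ij}^2\le2\sigma^4\|A\|\operatorname{tr}A$. The claim follows from $\|A\|\le\operatorname{tr}A$ and $\theta=1-1/p\le1/2$.

(iii) For continuous $h$ on $[-\pi,\pi]$ and $\epsilon>0$, we have $|h(\lambda)-h(0)|\le\epsilon+C_\epsilon|1-e^{i\lambda}|^2$. Hence

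$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum\beta_te^{it\lambda}\Big|^2h(\lambda)\,d\lambda=h(0)\|\beta\|^2+o(1).$$

Take $h=f$ for the first claim. For the second, take $h=1/f$ after applying Parseval's identity and the Cauchy–Schwarz inequality to $w'\beta$. ∎

### Proof of Proposition 1

We treat the mean of $Q_k$ first and its fluctuations afterwards. Let $k\to\infty$ with $k/T\to0$.

Step 1) For $t>T/2$,

$$U_t:=\psi_k(L)y_t=\sum_{j=0}^{t+N-1}g_jx_{t-j},\qquad g(z)=\sum_j g_jz^j=k^{-K}(1-z^k)^{2K}(1-z)^{-K-d}.$$

At $z=e^{iu/k}$ with $|u|\le\pi k$,

$$k^{-d}|g(z)|=|2\sin(u/2)|^{2K}\,|2k\sin(u/(2k))|^{-K-d}.$$

Since $K\pm d\ge1$, this formula and the product rule give

$$k^{-d}|g(z)|+k^{-d-1}|g'(z)|\le C\min(1,1/|u|).$$

By Parseval's identity, $\sum g_j^2\le Ck^{2d-1}$ and $\sum j^2g_j^2\le Ck^{2d+1}$. Thus $\sum_{j>T/2}g_j^2\le C(k/T)^2k^{2d-1}$, and the truncation of $U_t$ is negligible in $L^2$. Dominated convergence in $(2\pi)^{-1}\int|g|^2f$ yields

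$$EQ_k=k^{2d-1}\big(\omega^2\kappa(d)+o(1)\big).\tag{A.4}$$

The argument applies along any convergent sequence of values of $d$, which gives uniformity. The function $\kappa$ is positive and continuous.

Step 2) The covariance matrix of $(U_t)_{T/2<t\le T}$ has norm at most $\sup f\cdot\sup|g|^2\le Ck^{2d}$. Parts (ii) and (i) of the Lemma give

$$E|Q_k/EQ_k-1|\le C(k/T)^\theta,\qquad\|Q_k^{1/2}\|_q\le Ck^{d-1/2}.\tag{A.5}$$

Define $d^\circ$ like $\hat d$, with $EQ_k$ in place of $Q_k$. Then $(d^\circ-d)\log T\to0$ by (A.4). Take $\eta=\theta/9$. By Markov's inequality, $|Q_k/EQ_k-1|\le T^{-2\eta}$ for both $k=b$ and $k=b^2$, except with probability $O(T^{-\eta})$. This proves the second claim. The third follows from $b^{\hat d-d}\to_p1$. ∎

### Proof of Proposition 2

Step 1) Uniformly for $\delta,\delta'$ in a compact subset of $(-\infty,1/2]$,

$$r(\delta)'r(\delta')=\frac{1+o(1)}{\Gamma(1-\delta)\Gamma(1-\delta')}\int_1^Tt^{-\delta-\delta'}dt.\tag{A.6}$$

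Indeed, the integral is at least $\log T$, so any fixed number of initial summands is negligible and (A.1) applies to the rest. The difference between $\sum_{t\le T} t^{-\delta-\delta'}$ and the integral is at most $1+T^{-\delta-\delta'}$, which is negligible too. In particular, $\omega^2/s\sim v_T(d)$.

Step 2) Extend $r=r(d)$ by zeros. As $r_t-r_{t+1}=d\,r_t/t$, for any fixed $M$ we have

$$\|(1-L)r\|^2=1+r_T^2+d^2\sum_{t<T}r_t^2/t^2\le C_M+Cs/T+\bar d^{\,2}s/M^2 .$$

So part (iii) of the Lemma applies to $\beta=r/\sqrt s$, and $\operatorname{Var}(\hat\mu(d))\sim\omega^2/s$. Every linear unbiased estimator has error $w'x$ with $w'r=1$. Under Assumption 3, the same part bounds its variance below by $(1-o(1))\omega^2/s$.

Finally, Assumption 3 gives $V_T(d)\asymp1/s$ for all $|d|\le\bar d$, and $s$ is bounded for fixed $d>1/2$. ∎

### Proof of Proposition 3

Steps 1 and 2 prove (a) by letting $\delta$ be complex. Steps 3 and 4 prove (b) and (c).

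Step 1) Put $\tau=T$ if $d\le1/2$ and $\tau=1$ otherwise. Then

$$\sum_{t=1}^Tt^{-2d}\exp\{|\log(t/\tau)|/\ell\}\le CS(d).\tag{A.7}$$

To see this, let $\nu=|d-1/2|$. If $\nu\log T\le1$, the exponent is at most one. Otherwise use $1/\ell\le\nu$. For $d<1/2$ the sum is then at most $CT^{2\nu}/\nu\asymp S(d)$, and for $d>1/2$ it is at most $C/\nu\asymp S(d)$.

For complex $|z|\le1/(4\ell)$, the Lipschitz property of $e_t$ and (A.7) give

$$|\tau^{2z}s(d+z)-s|\le C|z|\sum_tt^{-2d}\big(1+|\log(t/\tau)|\big)e^{|\log(t/\tau)|/(2\ell)}\le C|z|\ell s .$$

Hence there is $\rho_0\in(0,1/8)$ with

$$|\tau^{2z}s(d+z)|\ge s/2\quad\text{for }|z|\le2\rho_0/\ell.\tag{A.8}$$

Step 2) With $\delta=d+z$ we have $\hat\mu(\delta)-\mu=w(z)'x$, where $w(z)=(D^z)'r(\delta)/s(\delta)$. For all $z$ and $\delta$, summation by parts gives

$$\big[(D^z)'r(\delta)\big]_t=\delta\sum_{u=t}^{T-1}r_{u-t+1}(z)\frac{r_u(\delta)}u+r_{T-t+1}(z)r_T(\delta).\tag{A.9}$$

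Let $|z|\le2\rho_0/\ell$ and $\alpha=\operatorname{Re}z$, so that $|\alpha|\le1/4$. By (A.1), the modulus of (A.9) is at most

$$C\sum_{u=t}^Tk_{tu}u^{-d-2\alpha}+C(T-t+1)^{-\alpha}T^{-d-\alpha},\qquad k_{tu}=u^{-3/4}(u-t+1)^{-1/4}.$$

We have $\sum_{u\ge t}k_{tu}u^{-1/2}\le Ct^{-1/2}$ and $\sum_{t\le u}k_{tu}t^{-1/2}\le Cu^{-1/2}$. By Schur's test the triangular matrix $(k_{tu})$ has bounded norm. Therefore

$$\|(D^z)'r(\delta)\|^2\le CS(d+2\alpha)+CT^{1-2d-4\alpha}\le CS(d+2\alpha)\le C\tau^{-4\alpha}s,$$

where the last inequality uses (A.7).

Together with (A.8), this shows that $w$ is holomorphic with $\|w(z)\|\le Cs^{-1/2}$ on $|z|\le2\rho_0/\ell$. By Cauchy's estimates, its Taylor coefficients satisfy $\|w_j\|\le Cs^{-1/2}(\ell/(2\rho_0))^j$. Part (i) of the Lemma now gives

$$\Big\|\sup_{|z|\le\rho/\ell}|(w(z)-w(0))'x|\Big\|_2\le\sum_{j\ge1}(\rho/\ell)^j\|w_j'x\|_2\le C\rho s^{-1/2}.$$

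Step 3) Sufficiency in (b) follows from (a) and Proposition 2. For necessity we drop the index $T$. The difference between a linear unbiased estimator and the BLUE is uncorrelated with the BLUE. Efficiency of both $\hat\mu(\delta)$ and $\hat\mu(d)$ therefore implies, by Assumption 3, that $\|w(\delta-d)-w(0)\|=o(s^{-1/2})$.

For bounded $h\ge0$ put

$$M(\delta,h)=T^{-h}w(\delta-d)'r(d-h)=T^{-h}\,\frac{r(\delta)'r(\delta-h)}{s(\delta)}.$$

Since $s(d-h)\le CT^{2h}s$, we obtain $M(\delta,h)-M(d,h)\to0$. By (A.6),

$$M(\delta,h)=(1+o(1))\frac{\Gamma(1-\delta)}{\Gamma(1-\delta+h)}\cdot\frac{\int_0^{\log T}e^{-(1-2\delta+h)v}dv}{\int_0^{\log T}e^{-(1-2\delta)v}dv}.$$

Passing to subsequences, it suffices to consider two cases.

Suppose that $\ell$ is bounded, $d\to d_*<1/2$ and $\delta\to\delta_*$. Then for every $h>0$ the expression

$$\frac{\Gamma(1-\delta_*)(1-2\delta_*)}{\Gamma(1-\delta_*+h)(1-2\delta_*+h)}$$

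equals its positive counterpart at $d_*$. As $h\to\infty$, the ratio of the two is asymptotic to a positive multiple of $h^{\delta_*-d_*}$. Hence $\delta_*=d_*$.

Suppose instead that $\ell\to\infty$. We may assume

$$(\log T)/\ell\to\Lambda\in[1,\infty],\qquad(1-2\delta)\ell\to\alpha\in[0,\infty],\qquad(1-2d)\ell\to\alpha'\in[0,2].$$

With $h=1/\ell$,

$$M(\delta,h)\to\Psi(\alpha):=\int_0^\Lambda e^{-(\alpha+1)u}du\Big/\int_0^\Lambda e^{-\alpha u}du ,$$

where $\Psi(\infty)=1$, and $\Psi(\alpha)=\alpha/(1+\alpha)$ if $\Lambda=\infty$. Likewise $M(d,h)\to\Psi(\alpha')$. The function $\Psi$ is strictly increasing: its derivative is the covariance of $-u$ and $e^{-u}$ under the density proportional to $e^{-\alpha u}$ on $(0,\Lambda)$. Thus $\alpha=\alpha'$. In both cases $(\delta-d)\ell\to0$.

Step 4) Let $\sigma=1$, and let $\mathcal R$ be the maximum in (c). Then $\|a\|^2\le\mathcal R/T$ and $\|(D^{-1/2})'a\|^2\le\mathcal R/s(1/2)$.

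Fix $\epsilon>0$ and put $m=\lfloor T/(\log T)^{1+\epsilon}\rfloor$. Split $r(1/2)=r^{(1)}+r^{(2)}$ into its entries with $t\le m$ and with $t>m$. The entries of $v=D^{-1/2}r^{(1)}$ lie in $[0,1]$, because $D^{-1/2}$ and $r(1/2)$ are entrywise nonnegative with product $\mathbf 1$. For $t>2m$, (A.1) gives $v_t\le C(m/t)^{1/2}$. So $\|v\|^2\le Cm\log(T/m)$. Also $\|r^{(2)}\|^2\sim\pi^{-1}\log(T/m)$ and $s(1/2)\sim\pi^{-1}\log T$. It follows that

$$1=a'v+a'D^{-1/2}r^{(2)}\le\sqrt{\mathcal R}\Big(\frac{\|v\|}{\sqrt T}+\frac{\|r^{(2)}\|}{\sqrt{s(1/2)}}\Big)=(1+o(1))\sqrt{\mathcal R\,\frac{(1+\epsilon)\log\log T}{\log T}} .$$

As $\epsilon$ is arbitrary, (c) follows. ∎

### Proof of Proposition 4

Write $\mu^B=\hat\mu(d,\Omega)$ and $r=r(d)$. We have $V_T(d)\asymp1/s$ and $\|\mu^B-\mu\|_q\le Cs^{-1/2}$. We first control $\check\mu$ on an event of high probability, and then use the two projections on the remaining event.

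Step 1) Put $u=D^{d^\circ-d}x$. By (A.3) and Proposition 1, $\|\operatorname{Cov}u-\Omega\|\to0$. Let $\gamma_h^\circ$ be the expectation of the expression defining $\hat\gamma_h$, with $u$ in place of $\xi$, and let $\Omega^\circ$ be the corresponding Toeplitz matrix. Its symbol is

$$f^\circ(\lambda)=T^{-1}\operatorname{tr}(A_\lambda\operatorname{Cov}u),\qquad(A_\lambda)_{jt}=(1-|j-t|/n)_+\,e^{i(j-t)\lambda}.$$

The matrix $A_\lambda$ is positive semidefinite with trace $T$. So $f^\circ$ is uniformly within $\|\operatorname{Cov}u-\Omega\|$ of

$$\sum_{|h|<n}(1-|h|/n)(1-|h|/T)\operatorname{Cov}(x_0,x_h)e^{ih\lambda}.$$

This sum tends to $f$ uniformly, because the autocovariances are absolutely summable. Hence $\|\Omega^\circ-\Omega\|\to0$.

On $\mathcal E=\{|\hat d-d^\circ|\le T^{-\eta}\}$, the matrix $M=D^{\hat d-d^\circ}$ satisfies $\|M-I\|\le CT^{-\eta}\log T$. The residual $\xi$ equals $Mu$ minus its projection on $Me$, where $e=r(d^\circ)/\|r(d^\circ)\|$ is nonrandom. That projection has length $|e'M'Mu|/\|Me\|$. Thus on $\mathcal E$,

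$$\|\xi-u\|\le2|e'u|+CT^{-\eta}\log T\,\|u\|.$$

The sample autocovariances of $\xi$ and $u$ differ by at most $T^{-1}\|\xi-u\|(\|\xi\|+\|u\|)$, whose expectation on $\mathcal E$ is $O(T^{-\eta}\log T)$. Next, apply part (ii) of the Lemma to the vectors $(u_t\pm u_{t+h})_{t\le T-h}$. It shows that each sample autocovariance of $u$ is within $CT^{-\theta}$ of its mean in $L^1$.

With $\eta'=\eta/3$, Markov's inequality and a union bound over $n$ lags give

$$P(\mathcal G^c)\le CT^{-\eta'},\qquad\mathcal G=\mathcal E\cap\Big\{\max_{0\le h<n}|\hat\gamma_h-\gamma_h^\circ|\le T^{-\eta'}\Big\}.$$

Step 2) Let $\zeta=(\delta,\gamma_0,\dots,\gamma_{n-1})$ range over the complex polydisc of radius $n^{-2}$ around $(d^\circ,\gamma_0^\circ,\dots,\gamma^\circ_{n-1})$. Let $G$ be the associated symmetric banded Toeplitz matrix. On this polydisc $\|G-\Omega^\circ\|\le2/n$, and $\|D^{\delta-d}-I\|=o(1)$ by (A.3). Hence

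$$W:=(D^{\delta-d})'G^{-1}D^{\delta-d}=\Omega^{-1}+o(1)\tag{A.10}$$

in operator norm, uniformly in $\zeta$. Now

$$\hat\mu(\delta,G)-\mu^B=w(\zeta)'x,\qquad w(\zeta)=\frac{Wr}{r'Wr}-\frac{\Omega^{-1}r}{r'\Omega^{-1}r}.$$

The function $w$ is holomorphic, and $\bar w:=\sup_\zeta\|w(\zeta)\|=o(s^{-1/2})$. Its Taylor coefficient with multi-index $\alpha$ has norm at most $\bar w\,n^{2|\alpha|}$. Applying part (i) of the Lemma term by term,

$$\|(\check\mu-\mu^B)1_{\mathcal G}\|_q\le C\bar w\sum_\alpha(n^2T^{-\eta'})^{|\alpha|}=C\bar w\,(1-n^2T^{-\eta'})^{-n-1}=o(s^{-1/2}).\tag{A.11}$$

Step 3) The pilot has error $\sum_{j<T}p_jx_{T-j}$, where $p(z)=k^{-K}(1-z^k)^K(1-z)^{-K-d}$ and $k=\lfloor T/K\rfloor$. Parseval's identity on the circle $|z|=e^{-1/T}$ gives

$$\sum_{j<T}p_j^2\le CT^{-2K}\int_{-\pi}^\pi(T^{-1}+|\lambda|)^{-2K-2d}d\lambda\le CT^{2d-1}.$$

By (A.4), $ER^2\asymp n^{2K+1-2d}T^{2d-1}$, and $3\le2K+1-2d\le4K$. With (A.5) we obtain

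$$\|\hat\mu_0-\mu\|_q\le CT^{d-1/2},\qquad\|R\|_q\le Cn^{2K}T^{d-1/2},\qquad P(R<nT^{d-1/2})\le Cn^{-\theta}.\tag{A.12}$$

By (A.2), (A.11) and (A.12), $\|(\check\mu-\hat\mu_0)1_{\mathcal G}\|_q\le CT^{d-1/2}$. So the event $\mathcal B=\mathcal G\cap\{\bar\mu\ne\check\mu\}$ has probability at most $Cn^{-\theta}+Cn^{-q}\le Cn^{-\theta}$.

Step 4) Let $d\le1/2$. Then $T^{d-1/2}\le C(\log T)^{1/2}s^{-1/2}$ by (A.2). On $\mathcal G$ we have $|\bar\mu-\check\mu|\le|\check\mu-\hat\mu_0|1_{\mathcal B}$. Hölder's inequality gives

$$\|(\bar\mu-\check\mu)1_{\mathcal G}\|_2\le CT^{d-1/2}P(\mathcal B)^{\theta/2}=o(s^{-1/2}).$$

Since always $|\bar\mu-\mu|\le|\hat\mu_0-\mu|+R$, it also gives

$$\|(\bar\mu-\mu^B)1_{\mathcal G^c}\|_2\le Cn^{2K}T^{d-1/2}\,T^{-\eta'\theta/2}=o(s^{-1/2}).\tag{A.13}$$

With (A.11), $\|\bar\mu-\mu^B\|_2=o(s^{-1/2})$. None of these errors depends on $\mu$, so the claim for $\bar\mu$ is proved.

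Let $\Pi$ be the projection on $[-2\log T,2\log T]$, and let $|\mu|\le\log T$. For all $|d|\le\bar d$,

$$|\Pi\mu^B-\mu^B|\le|\mu^B-\mu|\,1\{|\mu^B-\mu|>\log T\}.$$

By the bound on the $q$-th moment, this is $o(s^{-1/2})$ in $L^2$. As $\Pi$ is 1-Lipschitz, (a) follows for $d\le1/2$. For $d>1/2$ we use

$$|\tilde\mu-\Pi\mu^B|\le|\check\mu-\mu^B|1_{\mathcal G}+4\log T\;1_{\mathcal G^c\cup\mathcal B}.$$

The last term has $L^2$ norm $O(n^{-\theta/2}\log T)$. This is $o(s^{-1/2})$ because $s\le C\log T$, which completes (a).

Step 5) By (A.10), $\hat V/V_T(d)\to1$ on $\mathcal G$. In view of (A.11), it suffices for (b) to consider $(\mu^B-\mu)/V_T(d)^{1/2}$, which is exactly normal in the Gaussian case.

In general, take any sequence of values $d\in[-\bar d,1/2]$. By Proposition 2, $\|\mu^B-\hat\mu(d)\|_2=o(s^{-1/2})$. Write $r'x/\sqrt s=\sum\beta_j\varepsilon_j$. Then

$$\sigma^2\sum_j\beta_j^2\to\omega^2,\qquad\max_j\beta_j^2\le C\max_tr_t^2/s\le C/\log T .$$

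The conditional variances are nonrandom, and Lyapunov's condition holds since $\sum|\beta_j|^q\to0$. After a tail that is negligible in $L^2$ is cut off, the martingale central limit theorem gives (b).

Step 6) With $d$ and $\Omega$ known, the Gaussian Fisher information for $\mu$ is $1/V_T(d)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the model's and the prior's information. The squared cosine prior on $[-\log T,\log T]$ has information $\pi^2/\log^2T$. The maximal risk is therefore at least

$$\big(1/V_T(d)+\pi^2/\log^2T\big)^{-1}.$$

Since $V_T(d)\le\operatorname{Var}(y_1)=\operatorname{Var}(x_1)$, (c) follows.

For (d), note that now $\check\mu=\hat\mu(\hat d)$. Take $\mathcal G=\mathcal E$, $\zeta=\delta$ and $\mu^B=\hat\mu(d)$, and replace both $G$ and $\Omega$ by $I$ in Step 2. Steps 2 to 5 then apply without Assumption 3, using $v_T(d)\sim\omega^2/s$ and $\hat\omega^2\to_p\omega^2$. ∎

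### Proof of Proposition 5

Constants may now depend on $d$. Steps 1 to 3 concern linear estimators, Steps 4 and 5 the selection rule, and Step 6 proves (b).

Step 1) Put $p=2/(1+2d)\in(1,2)$. For weights $a\in\mathbb C^m$ define

$$\beta_i=m^{1/2-d}\sum_{t=\max(i,1)}^ma_t\pi_{t-i}(-d),\qquad\text{so that}\qquad m^{1/2-d}\sum_{t=1}^ma_t(y_t-\mu)=\sum_{i>-N}\beta_ix_i .$$

Associate the step functions $\varphi_a(v)=ma_{\lceil mv\rceil}$ on $(0,1]$ and $\chi_a(v)=\sqrt m\,\beta_{\lceil mv\rceil}$ on $\mathbb R$. For $\varphi$ on $(0,1]$, extended by zero, let

$$\mathcal I\varphi(v)=\frac1{\Gamma(d)}\int_v^\infty\varphi(w)(w-v)^{d-1}dw .$$

Convolution with $(1+|j|)^{d-1}$ is bounded from $\ell^p$ to $\ell^2$, and convolution with $|v|^{d-1}$ is bounded from $L^p$ to $L^2$ (Hardy, Littlewood and Pólya, 1952, Thms. 381 and 382). Thus

$$\|\beta\|=\|\chi_a\|_{L^2}\le C\|\varphi_a\|_{L^p},\qquad\|\mathcal I\varphi\|_{L^2}\le C\|\varphi\|_{L^p}.\tag{A.14}$$

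We claim that $\varphi_a\to\varphi$ in $L^p$, as $m\to\infty$, implies $\chi_a\to\mathcal I\varphi$ in $L^2$. By (A.14), linearity and density, it is enough to check $a_t=m^{-1}1\{t\le mw\}$ for fixed $w\in(0,1]$. With $i=\lceil mv\rceil$ and $r_j=0$ for $j\le0$,

$$\chi_a(v)=m^{-d}\big(r_{\lfloor mw\rfloor-i+1}(-d)-r_{1-i}(-d)\big)\to\frac{(w-v)_+^d-(-v)_+^d}{\Gamma(1+d)}=\mathcal I1_{(0,w]}(v).$$

The convergence is dominated by $C(1+|v|)^{d-1}\in L^2$, which proves the claim.

Convergence of $\chi_a$ in $L^2$ implies $\|(1-L)\beta\|\to0$ and $\max_i|\beta_i|\to0$. So for real weights, part (iii) of the Lemma applies to $(\beta_i1\{i>-N\})$, and uniformly in $N$,

$$m^{1-2d}\operatorname{Var}\Big(\sum_{t=1}^m a_ty_t\Big)=\omega^2\int_{-N/m}^1(\mathcal I\varphi)^2+o(1).\tag{A.15}$$

Step 2) Choose $d'>d$ with $2d'p<1$, which is possible because $d<1/2$. Let $\delta$ range over a small complex disc around $d$. The weights of $\hat\mu^{\rm II}(\delta)$ are (A.9) with $z=\delta$, divided by $s(\delta)$. The denominator of $\hat\mu^{\rm I}(\delta)$ equals $r_T(2\delta-1)$. By (A.8) and (A.1), both denominators have modulus at least $C^{-1}T^{1-2\operatorname{Re}\delta}$. For $\alpha=\operatorname{Re}\delta$ we have $\sum_{u\ge t}(u-t+1)^{-\alpha}u^{-\alpha-1}\le Ct^{-2\alpha}$. So both sets of weights satisfy

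$$|\varphi_a(v)|\le C\big(v^{-2d'}+(1-v)^{-d'}\big),$$

and the right side is in $L^p(0,1)$. By (A.14) and Cauchy's estimates as before, for $\iota\in\{{\rm I},{\rm II}\}$, small $\rho$ and all $N$,

$$\|\hat\mu^\iota(d)-\mu\|_q\le CT^{d-1/2},\qquad\Big\|\sup_{|\delta-d|\le\rho}|\hat\mu^\iota(\delta)-\hat\mu^\iota(d)|\Big\|_q\le C\rho T^{d-1/2}.\tag{A.16}$$

At $\delta=d$ the step functions converge pointwise on $(0,1)$. For type I, (A.1) gives the limit $\varphi^{\rm I}(v)=v^{-d}(1-v)^{-d}/B(1-d,1-d)$. For type II, a Riemann sum approximation in (A.9) gives

$$\varphi^{\rm II}(v)=(1-2d)\Big(d\int_v^1(w-v)^{-d}w^{-d-1}dw+(1-v)^{-d}\Big).$$

By domination the convergence holds in $L^p$, so (A.15) applies. Proposition 2 and Adenstedt's formula identify

$$\omega^2\int_0^1(\mathcal I\varphi^{\rm II})^2=v^{\rm II},\qquad\omega^2\int_{-\infty}^1(\mathcal I\varphi^{\rm I})^2=v^{\rm I}.$$

From now on let $\iota={\rm II}$ if $N/T\to0$ and $\iota={\rm I}$ if $N/T\to\infty$. In both cases $T^{1-2d}\operatorname{Var}(\hat\mu^\iota(d))\to v^\iota$.

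Step 3) Let $\Sigma_N$ be the covariance matrix of $y$ for white noise input with unit variance. Then $\Sigma_0\le\Sigma_N\le\Sigma_\infty$, $\Sigma_0^{-1}=(D^d)'D^d$, and

$$\Sigma_\infty-\Sigma_N=\sum_{m\ge N}g_mg_m',\qquad g_m=(\pi_{t+m}(-d))_{t=1}^T .$$

The entries of $g_m$ are positive and decreasing, so the absolute entries of $D^1g_m$ sum to at most $2\pi_{m+1}(-d)$. The columns of $D^{d-1}$ have norm at most $\sqrt s$. Hence for $N\ge1$,

$$\operatorname{tr}\big(\Sigma_N^{-1}(\Sigma_\infty-\Sigma_N)\big)\le\sum_{m\ge N}\|D^dg_m\|^2\le4s\sum_{m\ge N}\pi_{m+1}^2(-d)\le C(T/N)^{1-2d}.\tag{A.17}$$

If $N/T\to\infty$, this gives $\Sigma_N\ge(1-o(1))\Sigma_\infty$. If $N/T\to0$, we use $\Sigma_N\ge\Sigma_0$. Either way, under white noise the variance of $\hat\mu^\iota(d)$ is asymptotic to that of the BLUE.

To pass to general $f$, let $\beta$ and $\beta^B$ be the scaled coefficient sequences of $\hat\mu^\iota(d)$ and of the white noise BLUE, restricted to $i>-N$. The corresponding sequence $w$ of any linear unbiased estimator satisfies $w'\beta^B=\|\beta^B\|^2$. In particular,

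$$\|\beta-\beta^B\|^2=\|\beta\|^2-\|\beta^B\|^2\to0,$$

so part (iii) of the Lemma applies to $\beta^B$. It yields $\operatorname{Var}(\sum w_ix_i)\ge\omega^2\|\beta^B\|^2+o(1)=v^\iota+o(1)$. Therefore $T^{1-2d}V_{T,N}\to v^\iota$.

Step 4) Put $Z_j=m_j^{1/2-d}(\bar y_{m_j}-\bar y_{m_{j+1}})$. Its weight function tends to $\varphi=1_{(0,1]}-2\cdot1_{(0,1/2]}$, and $\mathcal I\varphi=F_d$. By (A.15), uniformly in $j\le J$,

$$\frac{EZ_j^2}{\omega^2}\to\int_0^1F_d^2\quad\text{if }N\le N^*_T,\qquad\frac{EZ_j^2}{\omega^2}\to\int_{-\infty}^1F_d^2\quad\text{if }N/T\to\infty .$$

These limits differ, because $F_d(v)<0$ for $v<0$ by strict concavity.

By Step 1, the inner product of the coefficient sequences of $Z_j$ and $Z_k$ is at most

$$o(1)+\lambda^{-1/2}\int|F_d(v)F_d(v/\lambda)|\,dv,\qquad\lambda=m_j/m_k,$$

in absolute value. The last term is bounded, and it vanishes as $\lambda\to0$ or $\lambda\to\infty$. To see this, approximate $F_d$ in $L^2$ by functions with compact support in $\mathbb R\setminus\{0\}$. The absolute row sums of the Gram matrix are thus $o(J)$. Since $f$ is bounded, $\|\operatorname{Cov}(Z_1,\dots,Z_J)\|=o(J)$.

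Part (ii) of the Lemma gives $J^{-1}\sum_j(Z_j^2-EZ_j^2)\to_p0$. By Proposition 1, $\hat\omega^2\to_p\omega^2$ and $\max_j|m_j^{2(d-\hat d)}-1|\to_p0$. So $H$ converges in probability to the relevant one of the two limits. The threshold is continuous in $\hat d$ and converges to their midpoint. Hence $\hat\mu^\iota(\hat d)$ is selected with probability tending to one.

Step 5) The bounds (A.12) hold uniformly in $N$. For $R$ this is contained in (A.4) and (A.5). For the pilot it follows from (A.14), since its weights are $O(1/T)$.

As in (A.13), $\|(\mu^*-\mu)1_{\mathcal E^c}\|_2=o(T^{d-1/2})$. On $\mathcal E$ we have $|\hat d-d|=o(1)$, and $\mu^*$ lies between $\hat\mu_0$ and the selected value. So (A.16) gives $\|(\mu^*-\mu)1_{\mathcal E}\|_q\le CT^{d-1/2}$ for all $N$. This proves the first claim in (a).

By (A.12) and (A.16), the projection is inactive with probability tending to one. In the two cases of (a), Step 4 and (A.16) then give $T^{1/2-d}(\mu^*-\hat\mu^\iota(d))\to_p0$. The bounds on $\mathcal E$ and $\mathcal E^c$ turn this into convergence in $L^2$. Steps 2 and 3 complete (a).

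Step 6) Take $\mu=0$ and $\sigma=1$, and let $P_N$ be the law of $y$. By equivariance, $\mu^\dagger-\hat\mu^{\rm I}(d)$ is a function of $y-\hat\mu^{\rm I}(d)\mathbf 1$. Under $P_\infty$ that vector is independent of the BLUE $\hat\mu^{\rm I}(d)$. The assumed efficiency therefore gives

$$\epsilon_T:=T^{1-2d}E_\infty\big(\mu^\dagger-\hat\mu^{\rm I}(d)\big)^2\to0 .$$

Since $\Sigma_N\le\Sigma_\infty$, (A.17) implies

$$\frac{dP_N}{dP_\infty}\le\det(\Sigma_N^{-1}\Sigma_\infty)^{1/2}\le\exp\{C(T/N)^{1-2d}\}.$$

Let $T/N_T\to\infty$ so slowly that $\epsilon_T$ times this bound still vanishes. Then by (A.15),

$$T^{1-2d}E_{N_T}(\mu^\dagger-\mu)^2\to\int_0^1(\mathcal I\varphi^{\rm I})^2=v^{\rm II}+\int_0^1(\mathcal I\varphi^{\rm I}-\mathcal I\varphi^{\rm II})^2 .$$

The equality holds because $\hat\mu^{\rm II}(d)$ is the BLUE at $N=0$.

For $1\le i\le T$, the coefficient of $x_i$ in $\hat\mu^{\rm II}(d)$ is $r_i(d)/s$. Hence $\mathcal I\varphi^{\rm II}(v)$ is a positive multiple of $v^{-d}$ on $(0,1)$. In contrast, the defining integral shows that $\mathcal I\varphi^{\rm I}(v)=O(\log(1/v))$ as $v\downarrow0$. The last integral in the display is therefore positive, while $T^{1-2d}V_{T,N_T}\to v^{\rm II}$ by Step 3. This proves (b). ∎

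## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics* 2, 1095–1107.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Hannan, E. J. (1963). Regression for time series. In M. Rosenblatt (Ed.), *Time Series Analysis*. Wiley.

Hardy, G. H., J. E. Littlewood and G. Pólya (1952). *Inequalities* (2nd ed.). Cambridge University Press.

Hassler, U. and M.-O. Pohle (2019). Forecasting under long memory and nonstationarity. arXiv:1910.08202.

Hualde, J. and M. Ø. Nielsen (2020). Truncated sum of squares estimation of fractional time series models with deterministic trends. *Econometric Theory* 36, 751–772.

Hualde, J. and M. Ø. Nielsen (2022). Truncated sum-of-squares estimation of fractional time series models with generalized power law trend. *Electronic Journal of Statistics* 16, 2884–2946.

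Ing, C.-K., H.-T. Chiou and M. Guo (2016). Estimation of inverse autocovariance matrices for long memory processes. arXiv:1603.05416.

Istas, J. and G. Lang (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré B* 33, 407–436.

Johansen, S. and M. Ø. Nielsen (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. *Econometric Theory* 32, 1095–1139.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

Picard, J. (2011). Representation formulae for the fractional Brownian motion. *Séminaire de Probabilités XLIII*. arXiv:0912.3168.

Robinson, P. M. (1994). Efficient tests of nonstationary hypotheses. *Journal of the American Statistical Association* 89, 1420–1437.

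Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Annals of Statistics* 33, 1800–1842.

Shimotsu, K. (2010). Exact local Whittle estimation of fractional integration with unknown mean and time trend. *Econometric Theory* 26, 501–540.

Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.
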